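\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\ind}{\mathbf 1}

\title{Random default as an audit:\\ path-independent fees in delegated portfolio management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor delegates a portfolio to a manager, and the fund is liquidated at a fixed maturity or at an earlier exogenous default. We study fees that respect a given floor and depend only on the liquidation date and on the prices and wealth at that date. Positions lie in a compact convex set with nonempty interior, and implementation is understood up to arbitrarily small errors. We prove that a default time with a density acts as an audit: such fees are worth as much as continuous fees that also observe the position held at default. For a CARA manager in a Markov market with independent default, we characterize the nondegenerate Lipschitz feedback outcomes that these fees implement. Suppose moreover that the investor is CARA, the coefficients are deterministic, the default density is continuous and the first-best position varies from the outset. Then the first best is approached if and only if an explicit inequality between the density, the largest fine and the manager's gain from deviating holds at every date. Without default it fails for every floor, unless that gain is identically zero. Finally, for risk-neutral parties and a continuous Markov intensity bounded away from zero, nonnegative fees extract the whole surplus.
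\end{abstract}

\noindent\textbf{Keywords:} Principal-Agent problem, random horizon, volatility control, path-independent contracts, limited liability.

\section{Introduction}

An investor who hires a fund manager rarely sees the trades made on her behalf. She learns what the fund is worth when she leaves it, and the manager's fee is usually computed from that value and from the level of the market. It is natural to ask how much is lost by paying on so little information.

In continuous time this is a Principal-Agent problem in which the agent controls volatility. After the linearity theorem of Holmstr\"om and Milgrom \cite{HM}, fees written on terminal values were derived by Sung \cite{Sung} and Ou-Yang \cite{OY}. Cadenillas, Cvitani\'c and Zapatero \cite{CCZ} obtained the first best with such fees in complete markets. Nadtochiy and Zariphopoulou \cite{NZ} implemented a prescribed feedback strategy for a risk-neutral manager with no cost of effort, using a terminal fee that may depend on the history of the market. When positions are costly, the theory points elsewhere. The optimal contracts of Cvitani\'c, Possama\"i and Touzi \cite{CPT17,CPT18} use the quadratic variation of wealth and its covariations with prices, and \cite{CPT17} finds numerically that dropping the quadratic variation from a linear contract can be expensive. The forcing contracts of \cite{CHPT} also require continuous observation.

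Gennaro and Mastrolia \cite{GM} added an exogenous default to this problem; see also \cite{LRTY,GM2} for random horizons. They ask whether conventional compensation is well designed, and their contracts again involve the whole path. In that work default is a risk to be shared. We show that it is also a means of monitoring, and that it can replace the observation of the path.

The mechanism is the following. If the manager holds a fixed vector $h$ of shares, his cash balance $X-h\cdot S$ is constant. By a very short trade he can place it on a fine lattice, where it stays. With any other position, $X-h\cdot S$ diffuses and spends no time on the lattice. So the values of $S$ and $X$ at a date that he cannot foresee certify his position at that date. We call a fee that depends only on the date, prices and wealth at liquidation a \emph{snapshot fee}. All our fees respect a floor, and positions range over a compact convex set with nonempty interior. There are three main results.

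\begin{itemize}
\item \textbf{Default is an audit} (Theorem \ref{thm:audit}). If default has a density, snapshot fees guarantee the investor as much as continuous fees that also observe the position at default. This holds for general utilities and non-Markov markets, and for bounded and unbounded default alike.
\item \textbf{What can be implemented} (Theorem \ref{thm:impl}). For a CARA manager in a Markov market with independent default, a nondegenerate Lipschitz feedback outcome is implementable if and only if the manager never gains by deviating for a while and receiving the floor if default occurs meanwhile. Necessity holds over all Borel snapshot fees.
\item \textbf{A sharp threshold for the first best} (Theorem \ref{thm:fb}). Take two CARA parties, deterministic coefficients, an independent default with continuous density $f$, and a first-best position that varies from the outset. Snapshot fees approach the first best if and only if
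\[
f(t)\big(e^{\eta L(t)}-1\big)\ \ge\ \eta\,Q(t)\,\Delta(t)\qquad\text{for all }t<T.
\]
Here $\eta$ is the manager's risk aversion, $L$ the available fine, $Q$ a risk-adjusted survival probability and $\Delta$ his gain per unit time from deviating. If the inequality holds, path-dependent terms add nothing. Without default there is a strict loss for every floor, unless $\Delta\equiv0$.
\end{itemize}

That deterrence is the product of a probability and a fine goes back to Becker \cite{Becker}, and random inspections are studied for instance in \cite{VMS}. There an inspection reveals the hidden variable by assumption, whereas here nobody inspects anything. The approximation by certified strategies is in the spirit of Alberti's Lusin theorem for gradients \cite{Alberti}, which we do not use. As in Mirrlees \cite{Mirrlees}, our values are suprema and we do not claim that they are attained. The fees we construct oscillate on a fine scale and use the prices of all traded assets, so the results describe the information in a snapshot and are not a recipe for practice. Note also that a strategy which is a known function of a contractible price history can be forced through terminal wealth alone, as observed in \cite{NZ}. Our fees do not use that history, and Theorems \ref{thm:audit} and \ref{thm:rn} allow the manager to act on information that the investor lacks.

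Section \ref{sec:model} sets out the model. Section \ref{sec:main} treats the manager's problem and then the investor's. Section \ref{sec:num} evaluates the threshold for several default laws. Appendix \ref{app:fb} computes the first best, and Appendix \ref{app:rn} covers risk-neutral parties.

\section{The model and the contracting problem}\label{sec:model}

\subsection{Risky assets and wealth dynamics}

Let $T>0$ and let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$. The prices of $m$ assets start from $S_0\in(0,\infty)^m$ and satisfy
\[
dS^i_t=S^i_t\,dR^i_t,\qquad dR_t=b_t\,dt+\sigma_t\,dW_t,
\]
where $b,\sigma$ are bounded and predictable and $\sigma\sigma^\top\ge\kappa I_m$ for some $\kappa>0$. Let $C\subset\R^m$ be compact and convex with nonempty interior. The set $\A$ of strategies consists of the predictable $C$-valued processes $\pi$, where $\pi^i$ is the amount held in asset $i$. Wealth and accumulated tracking cost are
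\[
X^\pi_t=x_0+\int_0^t\pi_r\cdot dR_r,\qquad K^\pi_t=\int_0^tc(r,\pi_r)\,dr,\qquad c(t,p)=\frac\varepsilon2|p-\alpha_t|^2,
\]
with $\varepsilon\ge0$ and a continuous deterministic benchmark $\alpha$. Convergence of strategies is always in $L^2(dt\otimes d\p)$. It implies uniform convergence in probability of $X^\pi$ and $K^\pi$.

Put $O=(0,\infty)^m\times\R$. We write $h\circ s$ for the componentwise product, and take quotients and logarithms of vectors componentwise. The letter $M$ denotes a constant that may change from line to line and never depends on the strategy. A function has \emph{linear growth} if its modulus is at most $M(1+|\log s|+|x|)$. Since $b,\sigma$ and $C$ are bounded,
\begin{equation}\label{eq:mom}
\sup_{\pi\in\A}\E\exp\Big(q\sup_{t\le T}\big(|\log S_t|+|X^\pi_t|\big)\Big)<\infty\qquad\text{for all }q>0.
\end{equation}

\subsection{Default time and density hypothesis}

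The default time is a random variable $\tau$ with values in $(0,\infty]$, and the fund is liquidated at $\vartheta=\tau\wedge T$. The following is assumed throughout.

\medskip\noindent\textbf{Hypothesis (D).} There is a predictable process $f\ge0$ such that $\E[Z_\tau\ind_{\tau<T}]=\E\int_0^TZ_tf_t\,dt$ for all predictable $Z\ge0$.

\medskip
The bounded and unbounded defaults of \cite{GM}, with intensity $\lambda$, satisfy (D) with $f_t=\lambda_t\exp(-\int_0^t\lambda_rdr)$. The model without default is the case $f\equiv0$. By (D), if predictable processes $Z^n$ tend to $0$ in $dt\otimes d\p$-measure, then $Z^n_\tau\ind_{\tau<T}\to0$ in probability.

\subsection{Admissible fees}

A \emph{floor} is a continuous function $\ell$ on $[0,T]\times O$ with linear growth. The floor $\ell=0$ is ordinary limited liability.

\begin{definition}[Snapshot and audit fees]
A \emph{snapshot fee} is a Borel function $g(t,s,x)\ge\ell(t,s,x)$ on $[0,T]\times O$. An \emph{audit fee} is a Borel function $g(t,s,x,p)\ge\ell(t,s,x)$ on $[0,T]\times O\times C$ that does not depend on $p$ when $t=T$. A fee is \emph{regular} if it has linear growth and, for each $t$, is continuous in the other variables. The payment is
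\[
\xi(\pi,g)=g(\vartheta,S_\vartheta,X^\pi_\vartheta)\qquad\text{or}\qquad\xi(\pi,g)=g(\vartheta,S_\vartheta,X^\pi_\vartheta,\pi_\vartheta),
\]
respectively.
\end{definition}

\subsection{Delegation as a bi-level program}

The utilities $U^A,U^P$ are continuous and nondecreasing, and are bounded in modulus by $Me^{M|y|}$. Set
\[
J^A(\pi,g)=\E\, U^A\big(\xi(\pi,g)-K^\pi_\vartheta\big),\quad J^P(\pi,g)=\E\, U^P\big(X^\pi_\vartheta-\xi(\pi,g)\big),\quad V^A(g)=\sup_{\pi\in\A}J^A(\pi,g).
\]
By \eqref{eq:mom}, the utilities generated by fees with a common linear growth bound are bounded in $L^2$, uniformly in $\pi$. For an exponential $U^A$, the floor alone gives this bound on the manager's side. We use these facts to pass from convergence in probability to convergence of expectations.

A strategy $\pi$ is a \emph{$\delta$-response} to $g$ if $J^A(\pi,g)\ge V^A(g)-\delta$. The fee $g$ guarantees the investor
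\[
\underline J^P(g)=\lim_{\delta\downarrow0}\ \inf\{J^P(\pi,g):\pi\text{ is a $\delta$-response to }g\}.
\]
Given a reservation utility $R^A$, her \emph{guaranteed value} is
\[
\underline V(\ell)=\sup\{\underline J^P(g):g\text{ is a regular snapshot fee and }V^A(g)>R^A\}.
\]
We define $\underline V^{\rm aud}(\ell)$ in the same way with regular audit fees. When both utilities are exponential we also use the \emph{optimistic value}
\[
\overline V(\ell)=\lim_{\delta\downarrow0}\ \sup\{J^P(\pi,g):g\text{ is a snapshot fee},\ \pi\in\A,\ J^A(\pi,g)\ge\max(V^A(g),R^A)-\delta\}.
\]
It dominates both $\underline V(\ell)$ and the value of snapshot fees under exact participation and incentive constraints.

\section{Optimal fees and investment strategies}\label{sec:main}

\subsection{Certified positions: the manager's problem}

For $n\ge1$ let
\[
H_n=2^{-n}\Z^m\cap[-n,n]^m,\qquad\nu_n=\frac{4^{-n}}{\#H_n},\qquad\psi_n(y)=\Big(1-\frac{\operatorname{dist}(y,2^{-n}\Z)}{\nu_n}\Big)^+ .
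\]
Let $\Pi$ be the Euclidean projection onto $C$. To an audit fee $g$ we associate the snapshot fee $g_n$ that equals $g$ at $t=T$ and, for $t<T$, is given by
\begin{equation}\label{eq:gn}
g_n(t,s,x)=\ell(t,s,x)+\max_{h\in H_n}\psi_n(x-h\cdot s)\Big(g\big(t,s,x,\Pi(h\circ s)\big)-\ell(t,s,x)\Big).
\end{equation}
Clearly $\ell\le g_n\le\sup_pg$, and $g_n$ is regular if $g$ is. The formula involves neither the market coefficients, the default law nor the preferences.

The first lemma says that the manager cannot certify a position that he does not hold.

\begin{lemma}\label{lem:occ}
Let $\Theta^{n,\pi}_t=\sum_{h\in H_n}\psi_n(X^\pi_t-h\cdot S_t)\,|\pi_t-h\circ S_t|^2$. Then
\[
\sup_{\pi\in\A}\E\int_0^T\Theta^{n,\pi}_t\,dt\le Mn^22^{-n}.
\]
\end{lemma}

\begin{proof}
Fix $h\in H_n$ and put $N=X^\pi-h\cdot S$ and $\beta=\pi-h\circ S$. Then $dN=\beta\cdot dR$, $d\langle N\rangle\ge\kappa|\beta|^2dt$ and $\E\int_0^T|\beta_t|^2dt\le Mn^2$. The function $\psi_n$ is even and $2^{-n}$-periodic, with mean $2^n\nu_n$. Hence the solution of $\varphi''=\psi_n-2^n\nu_n$ with $\varphi(0)=\varphi'(0)=0$ is periodic and satisfies $|\varphi|,|\varphi'|\le\nu_n$. It\^o's formula gives
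\[
\E\int_0^T\psi_n(N)\,d\langle N\rangle=2^n\nu_n\E\langle N\rangle_T+2\E[\varphi(N_T)-\varphi(N_0)]-2\E\int_0^T\varphi'(N)\,\beta\cdot b\,dt\le Mn^22^n\nu_n .
\]
Summing over $h\in H_n$ gives the claim.
\end{proof}

The second says that he can certify his true position almost for free. Call $\pi$ \emph{$n$-certified} at $(t,\omega)$ if there is $h\in H_n$ with $\pi_t=h\circ S_t$ and $X^\pi_t-h\cdot S_t\in2^{-n}\Z$.

\begin{lemma}\label{lem:dense}
Every $\pi\in\A$ is the limit of strategies $\pi^n\in\A$ such that the $dt\otimes d\p$-measure of the set where $\pi^n$ is not $n$-certified tends to $0$.
\end{lemma}

\begin{proof}
An $n$-certified point is $(n+1)$-certified. So it suffices to find $n$ and a strategy, arbitrarily close to $\pi$, that is $n$-certified outside a set of arbitrarily small measure. Approximate $\pi$ by a simple process, project it onto $C$, and contract it slightly towards an interior point. We may thus assume that $\pi=\sum_kp_k\ind_{(t_k,t_{k+1}]}$, where $p_k$ is $\mathcal F_{t_k}$-measurable and the closed ball $\bar B(p_k,2r)$ lies in $C$. The radius $r>0$ may be taken as small as we wish, and the grid may be refined afterwards.

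Let $h_k$ be a point of $H_n$ nearest to $p_k/S_{t_k}$, and let
\[
\theta_k=\inf\{t\ge t_k:|h_k\circ S_t-p_k|\ge r\}\wedge t_{k+1}.
\]
The paths of $\log S$ are uniformly continuous. Taking first the grid fine and then $n$ large, the probability that $\theta_k=t_{k+1}$ for all $k$ is therefore arbitrarily close to $1$.

Define $\pi'$ successively on each interval $(t_k,t_{k+1}]$, with $e_1$ the first basis vector.
\begin{itemize}
\item Hold $p_k+2re_1$ until the time $\zeta_k$ at which $N=X^{\pi'}-h_k\cdot S$ first belongs to $2^{-n}\Z$, capped at $\theta_k$.
\item Hold $h_k\circ S_t$ on $(\zeta_k,\theta_k]$.
\item Hold $p_k$ on $(\theta_k,t_{k+1}]$.
\end{itemize}
Then $\pi'\in\A$ and $|\pi'-\pi|\le2r$. On $(\zeta_k,\theta_k]$ the process $N$ is constant, so $\pi'$ is $n$-certified there. On $(t_k,\zeta_k)$ we have $r\le|\pi'-h_k\circ S|\le3r$ and $|N-N_{t_k}|\le2^{-n}$. It\^o's formula for $(N-N_{t_k})^2$ yields
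\[
\kappa r^2\,\E[\zeta_k-t_k]\le4^{-n}+M2^{-n}.
\]
For fixed $r$ and a fixed grid, the total expected length of these first phases tends to $0$ as $n\to\infty$.
\end{proof}

\begin{theorem}[Default is an audit]\label{thm:audit}
Assume (D). Let $g$ be a regular audit fee and define $g_n$ by \eqref{eq:gn}.
\begin{enumerate}
\item[(i)] For every $\gamma>0$, $\sup_{\pi\in\A}\p\big(\xi(\pi,g_n)>\xi(\pi,g)+\gamma\big)\to0$.
\item[(ii)] For every $\pi\in\A$ there are $\pi^n\to\pi$ with $\xi(\pi^n,g_n)\to\xi(\pi,g)$ in probability.
\item[(iii)] $V^A(g_n)\to V^A(g)$ and $\liminf_n\underline J^P(g_n)\ge\underline J^P(g)$.
\end{enumerate}
Consequently $\underline V(\ell)=\underline V^{\rm aud}(\ell)$ for every floor $\ell$.
\end{theorem}

\begin{proof}
(i) Fix $\gamma>0$. By \eqref{eq:mom} there is a compact set $O'\subset O$ that contains the path of $(S,X^\pi)$ with probability at least $1-\gamma$, for every $\pi$. By uniform continuity there is a finite Borel function $\chi\ge0$ of time such that
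\[
g(t,s,x,p')-g(t,s,x,p)\le\gamma+\chi(t)|p'-p|^2\qquad\text{for }(s,x)\in O',\ p,p'\in C .
\]
Now use $g\ge\ell$, $0\le\psi_n\le1$ and $|\Pi(h\circ S_t)-\pi_t|\le|h\circ S_t-\pi_t|$. Whenever $(S_t,X^\pi_t)\in O'$, we get
\[
g_n(t,S_t,X^\pi_t)-g(t,S_t,X^\pi_t,\pi_t)\le\gamma+\chi(t)\Theta^{n,\pi}_t .
\]
By Lemma \ref{lem:occ} the last term tends to $0$ in measure, uniformly in $\pi$. By (D) it does so in probability at $\tau$ on $\{\tau<T\}$. At $T$ the two fees agree. Since $\gamma$ is arbitrary, (i) follows.

(ii) Take $\pi^n$ from Lemma \ref{lem:dense}. Where $\pi^n$ is $n$-certified, $g_n$ pays at least as much as $g$. With (D) and (i), this gives $\xi(\pi^n,g_n)-\xi(\pi^n,g)\to0$ in probability. Also $\xi(\pi^n,g)\to\xi(\pi,g)$ in probability, by (D) and the regularity of $g$.

(iii) By (i), the monotonicity of the utilities and \eqref{eq:mom}, there are $e_n\to0$ such that
\[
J^A(\pi,g_n)\le J^A(\pi,g)+e_n,\qquad J^P(\pi,g_n)\ge J^P(\pi,g)-e_n\qquad\text{for all }\pi\in\A .
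\]
The first inequality and (ii) give $V^A(g_n)\to V^A(g)$. Every $\frac1n$-response to $g_n$ is then a $\delta_n$-response to $g$, with $\delta_n=\frac1n+e_n+|V^A(g_n)-V^A(g)|\to0$. The second inequality now gives the bound on $\underline J^P(g_n)$.

The strict constraint $V^A(g)>R^A$ passes to $g_n$ for large $n$, so $\underline V(\ell)\ge\underline V^{\rm aud}(\ell)$. The reverse inequality holds because snapshot fees are audit fees.
\end{proof}

\subsection{Implementable outcomes}

Could a discontinuous snapshot fee do more than an audit, for example by storing the past in the fine digits of wealth? We now examine all Borel fees in the Markov setting.

\medskip\noindent\textbf{Assumption (M).} The manager's utility is $U^A(y)=U(y)=-e^{-\eta y}$ with $\eta>0$. The coefficients $b(t,S_t)$ and $\sigma(t,S_t)$ are continuous, and Lipschitz in $\log s$ uniformly in $t$. The time $\tau$ is independent of $W$ and has a density $f$ on $[0,T)$.

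\medskip
Let $\mu(dt)=f(t)\,dt+\p(\tau\ge T)\,\delta_T(dt)$ be the law of $\vartheta$.

\begin{definition}[Implementable outcome]
An \emph{outcome} consists of a strategy $\pi^*\in\A$ and a real predictable process $w^*$, where $w^*_t$ is the wage paid if $\vartheta=t$. It is \emph{implementable} above $\ell$ if there are snapshot fees $g_n$ and $\delta_n$-responses $\pi^n$ to them, with $\delta_n\to0$, such that $\pi^n\to\pi^*$ and $\xi(\pi^n,g_n)\to w^*_\vartheta$ in probability.
\end{definition}

Write $X^*,K^*$ for the wealth and cost of $\pi^*$. The manager's continuation utility at $t<T$, weighted by the probability of survival, is
\[
Y_t=\E\Big[\int_{(t,T]}e^{\eta(K^*_r-K^*_t)}U(w^*_r)\,\mu(dr)\,\Big|\,\mathcal F_t\Big].
\]

A \emph{feedback outcome} has the form $\pi^*_t=a(t,S_t,X^*_t)$ and $w^*_t=w(t,S_t,X^*_t)$. Here $a:[0,T]\times O\to C$ is continuous and Lipschitz in $(\log s,x)$ uniformly in $t$, and $w\ge\ell$ is continuous with linear growth. In this case $Y_t=v(t,S_t,X^*_t)$, where $v(t,s,x)$ is the same expectation for the system started from $(s,x)$ at time $t$. By the stability of Lipschitz equations, $v$ is continuous on $[0,T]\times O$ once we set $v(T,\cdot)=\mu(\{T\})U(w(T,\cdot))$. We write $v_0=v(0,S_0,x_0)$. The outcome is \emph{nondegenerate} if, for each $t\in(0,T)$, the pair $(S_t,X^*_t)$ has an almost everywhere positive density on $O$.

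The \emph{enforcement condition} requires that, for all $0\le t<u\le T$, $(s,x)\in O$ and $p\in C$,
\begin{equation}\label{eq:EC}\tag{EC}
v(t,s,x)\ge\E_{t,s}\Big[\int_t^ue^{\eta\int_t^rc(\cdot,p)}U\big(\ell(r,S_r,X^p_r)\big)f(r)\,dr+e^{\eta\int_t^uc(\cdot,p)}v(u,S_u,X^p_u)\Big],
\end{equation}
where $S_t=s$ and $X^p_r=x+p\cdot(R_r-R_t)$.

\paragraph{Economic interpretation.} On the right of \eqref{eq:EC}, the manager holds $p$ from $t$ to $u$. If default occurs meanwhile, he is caught and receives the floor. Otherwise he resumes the recommended strategy from his new wealth, and the deviation is forgotten.

\begin{theorem}[Implementable outcomes]\label{thm:impl}
Assume (M) and fix a floor $\ell$.
\begin{enumerate}
\item[(i)] For every implementable outcome and every $t\in(0,T)$, $Y_t$ is almost surely a function of $(S_t,X^*_t)$.
\item[(ii)] A feedback outcome that satisfies \eqref{eq:EC} is implementable, by regular fees with $\ell\le g_n\le w$.
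\item[(iii)] A nondegenerate feedback outcome that is implementable satisfies \eqref{eq:EC}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (ii)]
\textit{Step 1. Complying or being caught.} Let $\iota$ be a predictable $\{0,1\}$-valued process with $\iota_T=1$, and let $\pi\in\A$. Let $\hat X,\hat K$ be the wealth and cost generated by the position $\iota_ta(t,S_t,\hat X_t)+(1-\iota_t)\pi_t$. We claim that
\begin{equation}\label{eq:aux}
\E\int_{[0,T]}e^{\eta\hat K_t}\,U\Big(\big(\iota_tw+(1-\iota_t)\ell\big)(t,S_t,\hat X_t)\Big)\mu(dt)\le v_0 .
\end{equation}
Suppose first that, before $T$, the pair $(\iota,\pi)$ is a simple process with finitely many values. On an interval where $\iota=0$ we apply \eqref{eq:EC}. On an interval where $\iota=1$ the Markov property gives the corresponding equality, with $(a,w)$ in place of $(p,\ell)$. Backward induction proves \eqref{eq:aux}. A general pair is a limit in measure of such pairs, and the left side of \eqref{eq:aux} converges by Gronwall's lemma and \eqref{eq:mom}.

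\textit{Step 2. An audit fee.} For $\gamma\ge0$ and $k\ge1$, define the regular audit fee
\begin{equation}\label{eq:gk}
g^k=\ell+(w+\gamma-\ell)\big(1-k|p-a|\big)^+\ \text{ for }t<T,\qquad g^k=w+\gamma\ \text{ for }t=T .
\end{equation}
Then $J^A(\pi^*,g^k)=e^{-\eta\gamma}v_0$. Given $\pi\in\A$, put
\[
\iota_t=\ind\{|\pi_t-a(t,S_t,X^\pi_t)|<1/k\}\quad\text{for }t<T,\qquad\iota_T=1 .
\]
Gronwall's lemma gives $\E\sup_t\big(|X^\pi_t-\hat X_t|^2+|K^\pi_t-\hat K_t|^2\big)\le M/k^2$. The payment at time $t$ is at most $\iota_t(w+\gamma)+(1-\iota_t)\ell$, and
\[
U\big(\iota(w+\gamma)+(1-\iota)\ell\big)=e^{-\eta\gamma}U\big(\iota w+(1-\iota)\ell\big)-(1-e^{-\eta\gamma})(1-\iota)|U(\ell)| .
\]
By \eqref{eq:aux} and $K^\pi\ge0$, we obtain, uniformly in $\pi$ as $k\to\infty$,
\begin{equation}\label{eq:slack}
J^A(\pi,g^k)\le e^{-\eta\gamma}v_0-(1-e^{-\eta\gamma})\,\E\int_0^T(1-\iota_t)\big|U(\ell(t,S_t,X^\pi_t))\big|f(t)\,dt+o(1).
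\end{equation}

\textit{Step 3. Conclusion.} Take $\gamma=0$. Then $\pi^*$ is an $o(1)$-response to $g^k$ and earns exactly $w^*_\vartheta$. Apply Theorem \ref{thm:audit}(ii) and (iii) to each $g^k$, and choose a diagonal sequence.
\end{proof}

For (i) and (iii) we must produce deviations against arbitrary Borel fees. The idea is that the manager can impersonate a compliant manager who has seen a different market history.

Fix $u\in(0,T)$, and let $\Xi$ be either $S_u$ or $(S_u,X^*_u)$. Enlarge the space by a sequence $\upsilon$ of independent uniform variables, independent of $(W,\tau)$, and put $\tilde{\mathcal F}_r=\mathcal F_r\vee\sigma(\upsilon)$. Strategies that use $\upsilon$ still satisfy \eqref{eq:mom} and earn at most $V^A(g)$, as one sees by conditioning on $\upsilon$.

We construct \emph{alternative histories} $W^1,W^2,\dots$ as follows. On $[0,u]$ they are measurable functions of $(\Xi,\upsilon)$ which, given $W$, are independent samples from the conditional law of $W|_{[0,u]}$ given $\Xi$. After $u$ they have the increments of $W$. Each $W^j$ is a Brownian motion and produces the same value of $\Xi$ as $W$. By pathwise uniqueness, it also produces the same prices and the same increments of $R$ on $[u,T]$. For a functional $Z$ of $W$, we write $Z^{(j)}$ for its value at $W^j$.

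\begin{lemma}[Impersonation]\label{lem:imp}
Assume (M), and let $(\pi^*,w^*)$ be implementable. Fix $0<t\le u<T$ and $p\in C$, and put
\[
X^p_r=X^*_t+p\cdot(R_r-R_t),\qquad K^p_r=K^*_t+\int_t^rc(\cdot,p).
\]
Let $A\in\tilde{\mathcal F}_t$, let $I$ be a bounded $\tilde{\mathcal F}_u$-measurable index, and let $0<\delta<1\wedge(T-u)$. Suppose that the event $B=A\cap\{|X^{*,(I)}_u-X^p_u|\le\delta\}$ satisfies $\p(A\setminus B)\le\delta$. Then
\[
\E\Big[\ind_A\int_t^ue^{\eta K^p_r}U\big(\ell(r,S_r,X^p_r)\big)f(r)\,dr+\ind_Be^{\eta K^p_u}Y^{(I)}_u\Big]\le\E\big[\ind_Ae^{\eta K^*_t}Y_t\big]+\varpi(\delta),
\]
where $\varpi(\delta)\to0$ as $\delta\to0$, and $\varpi$ does not depend on $A$ or $I$.
\end{lemma}

\begin{proof}
Let $(g_n,\pi^n)$ implement the outcome. Write $X^n,K^n$ for the wealth and cost of $\pi^n$, and $w^n_r=g_n(r,S_r,X^n_r)$. Then $w^n\to w^*$ in $\mu\otimes\p$-measure. In particular $w^*_r\ge\ell(r,S_r,X^*_r)$ almost everywhere, so
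\begin{equation}\label{eq:Ybound}
|Y_u|\le M\exp\big(M(|\log S_u|+|X^*_u|)\big).
\end{equation}
Each $W^j$ has the law of $W$ and $I$ is bounded, so the convergence of $X^n$, $K^n$ and $w^n$ also holds along the history $I$.

\textit{Step 1. The deviation.} Fix two distinct points $q_1,q_2\in C$. The strategy $\tilde\pi^n$ equals $\pi^n$ up to time $t$, and at all times off $A$. On $A$ it holds $p$ during $(t,u]$. After $u$ it holds whichever of $q_1,q_2$ is farther from $\pi^{n,(I)}_r$, until its wealth meets $X^{n,(I)}$. From then on it equals $\pi^{n,(I)}$, so the two wealths stay equal.

\textit{Step 2. The meeting is fast.} Let $D$ be the difference of the two wealths, computed as if the rule of holding the farther point were never abandoned. On $A$ we have $D_u\to X^p_u-X^{*,(I)}_u$ in probability. Hence $\p(B\cap\{|D_u|>2\delta\})\to0$.

After $u$ we have $dD=\beta\cdot dR$ with $|q_1-q_2|/2\le|\beta|\le\operatorname{diam}C$. On $[u,u+\delta]$ the drift moves $D$ by at most $M\delta$. By the Dambis--Dubins--Schwarz theorem, the martingale part is a Brownian motion run for a time at least $\delta/M$. If $|D_u|\le2\delta$ and $D$ does not vanish on this interval, then this Brownian motion stays below $(M+2)\delta$, or stays above $-(M+2)\delta$, throughout $[0,\delta/M]$. By the reflection principle this has probability $O(\sqrt\delta)$. Let $B_n\subset B$ be the event that $B$ occurs and the wealths meet by time $u+\delta$. We have shown that
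\[
\limsup_n\p(A\setminus B_n)\le M\sqrt\delta .
\]

\textit{Step 3. The payoffs.} The expected utility of a strategy is the $\mu\otimes\p$-integral of $e^{\eta K_r}U(g_n(r,S_r,X_r))$. The integrands for $\tilde\pi^n$ and $\pi^n$ agree outside $(t,T]\times A$. On that set, the integral for $\pi^n$ tends to $\E[\ind_Ae^{\eta K^*_t}Y_t]$. For $\tilde\pi^n$ we split the set into three parts.

On $(t,u]\times A$ we bound the fee below by the floor. In the limit this gives the first term of the lemma.

On $(u+\delta,T]\times B_n$ the snapshot is exactly that of $\pi^n$ along the history $I$, so the fee is $w^{n,(I)}_r$. The accumulated cost is at most
\[
K^n_t+\int_t^uc(\cdot,p)+K^{n,(I)}_r-K^{n,(I)}_u+M\delta .
\]
Since $U<0$, we get a lower bound by using this cost and enlarging the domain to $(u,T]\times B$. Let $n\to\infty$ and condition on $\tilde{\mathcal F}_u$, which is independent of the later increments of $W$. The lower bound tends to
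\[
e^{\eta M\delta}\,\E\big[\ind_Be^{\eta K^p_u}Y^{(I)}_u\big].
\]
On $B$ we have $|X^{*,(I)}_u|\le|X^p_u|+1$. By \eqref{eq:Ybound}, removing the factor $e^{\eta M\delta}$ changes this quantity by $O(\delta)$, uniformly in $A$ and $I$.

The remaining part has measure at most $\mu((u,u+\delta])+\p(A\setminus B_n)$. There we use the floor, \eqref{eq:mom} and the Cauchy--Schwarz inequality. Its contribution has lower limit at least $-M\big(\mu((u,u+\delta])+\sqrt\delta\big)^{1/2}$.

Finally $J^A(\tilde\pi^n,g_n)\le V^A(g_n)\le J^A(\pi^n,g_n)+\delta_n$. Letting $n\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:impl}(i)]
Apply Lemma \ref{lem:imp} with $u=t$, $\Xi=(S_t,X^*_t)$, $I=1$ and $A=\{Y^{(1)}_t>Y_t\}$. Here $B=A$ for every $\delta$, so
\[
\E\big[e^{\eta K^*_t}(Y^{(1)}_t-Y_t)^+\big]\le0 .
\]
Thus $Y^{(1)}_t\le Y_t$. The two variables have the same law, so they are equal. They are also conditionally independent given $\Xi$, so $Y_t$ is a function of $\Xi$.
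\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:impl}(iii)]
Let $0<t<u<T$, $\Xi=S_u$ and $A\in\mathcal F_t$. Given $W$, the variables $X^{*,(j)}_u$ are independent and identically distributed, with full support in $\R$ by nondegeneracy. So the first index $j$ with $|X^{*,(j)}_u-X^p_u|\le\delta$ is almost surely finite. Truncating it at a large level gives an index $I$ to which Lemma \ref{lem:imp} applies.

We have $Y^{(I)}_u=v(u,S_u,X^{*,(I)}_u)$. By the continuity of $v$ and \eqref{eq:Ybound}, $\ind_BY^{(I)}_u\to\ind_Av(u,S_u,X^p_u)$ in $L^1$ as $\delta\to0$. Since $A$ is arbitrary, the Markov property shows that \eqref{eq:EC} holds almost surely at $(s,x)=(S_t,X^*_t)$. Both sides of \eqref{eq:EC} are continuous in $(t,u,s,x)$, and $(S_t,X^*_t)$ has full support. Hence \eqref{eq:EC} holds everywhere, including at $t=0$ and $u=T$.
\end{proof}

\subsection{The investor's problem and the first best}

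When default can occur at every date, the investor need not rely on the manager breaking ties in her favour.

\begin{proposition}\label{prop:guar}
Assume (M) and $f>0$ almost everywhere on $[0,T]$. Consider a feedback outcome with $v_0\ge R^A$, and put $J^*=\E\,U^P(X^*_\vartheta-w^*_\vartheta)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:EC} holds, then $\underline V(\ell)\ge J^*$.
\item[(ii)] In all cases, $\sup_{L>0}\underline V(w-L)\ge J^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the fees \eqref{eq:gk} with $\gamma>0$, taking the floor $w-k$ in case (ii). Then $V^A(g^k)\ge e^{-\eta\gamma}v_0>R^A$. Let $\pi^k$ be any $\frac1k$-response to $g^k$, and let $\iota^k$ be the associated indicator.

In case (i), the integral in \eqref{eq:slack} tends to $0$. In case (ii), since $U<0$ and $J^A(\pi^k,g^k)\ge v_0-1$,
\[
e^{\eta k}\,\E\int_0^T(1-\iota^k_t)\big|U(w(t,S_t,X^{\pi^k}_t))\big|f(t)\,dt\le1+|v_0| .
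\]
In both cases, \eqref{eq:mom} and $f>0$ give $\iota^k\to1$ in $dt\otimes d\p$-measure. Hence $\pi^k-a(\cdot,S,X^{\pi^k})\to0$, and $X^{\pi^k}\to X^*$ by Gronwall's lemma. As $g^k\le w+\gamma$,
\[
\liminf_k\underline J^P(g^k)\ge\E\,U^P(X^*_\vartheta-w^*_\vartheta-\gamma).
\]
Apply Theorem \ref{thm:audit} and let $\gamma\to0$.
\end{proof}

We now turn to the setting in which everything is explicit.

\medskip\noindent\textbf{Assumption (C).} Assumption (M) holds with $b,\sigma$ depending only on time. The investor's utility is $U^P(y)=-e^{-\varsigma y}$ with $\varsigma>0$, and $R^A<0$. The density $f$ is continuous on $[0,T)$, and $\p(\tau>t)>0$ for all $t<T$.

\medskip
Put $z=\varsigma/(\eta+\varsigma)$ and $\rho=\eta z$, and define
\[
F(t,p)=p\cdot b_t-c(t,p)-\frac\rho2|\sigma_t^\top p|^2,\qquad F^A(t,p)=zF(t,p)-(1-z)c(t,p).
\]
Thus $F$ is the joint certainty-equivalent rate, and $F^A$ is the rate of a manager who owns the share $z$ of the fund and bears the whole cost. Let $\pi^*_t$ be the maximizer of $F(t,\cdot)$ on $C$, which is unique and continuous in $t$. Set
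\[
\Delta(t)=\max_{p\in C}F^A(t,p)-F^A(t,\pi^*_t),\qquad Q(t)=\int_{[t,T]}\exp\Big(-\rho\int_t^rF(u,\pi^*_u)\,du\Big)\mu(dr).
\]
By Appendix \ref{app:fb}, the first-best value $V^{FB}$ is attained by $\pi^*$ and the wage
\begin{equation}\label{eq:wfb}
w(t,x)=zx+(1-z)K^*_t+y_0,\qquad\text{where }e^{-\eta(zx_0+y_0)}Q(0)=-R^A .
\end{equation}
No contract that the manager accepts, path-dependent or not, gives the investor more than $V^{FB}$.

\begin{theorem}[Sharp threshold]\label{thm:fb}
Assume (C), and suppose that $\pi^*$ is not constant on any interval $[0,t]$ with $t>0$. Let $\ell\le w$ be a floor, and put $L(t)=\inf_{(s,x)\in O}(w-\ell)(t,s,x)$. Then $\overline V(\ell)=V^{FB}$ if and only if
\begin{equation}\label{eq:thr}
f(t)\big(e^{\eta L(t)}-1\big)\ge\eta\,Q(t)\,\Delta(t)\qquad\text{for all }t\in[0,T).
\end{equation}
If \eqref{eq:thr} fails, then $\overline V(\ell)<V^{FB}$. If it holds and $f>0$ almost everywhere, then also $\underline V(\ell)=V^{FB}$.
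\end{theorem}

\begin{proof}
\textit{Step 1. Nondegeneracy.} The pair $(\pi^*,w)$ is a feedback outcome, and $(\log S_t,X^*_t)$ is Gaussian. For $(q,q')\in\R^m\times\R$, the variance of $q\cdot\log S_t+q'X^*_t$ is $\int_0^t|\sigma_r^\top(q+q'\pi^*_r)|^2dr$. It is positive for $(q,q')\ne0$, because $\pi^*$ is not constant on $[0,t]$.

\textit{Step 2. Condition \eqref{eq:EC} is equivalent to \eqref{eq:thr}.} Along $\pi^*$,
\[
e^{\eta(K^*_r-K^*_t)}U(w(r,X^*_r))=U(w(t,X^*_t))\,e^{-\rho[(X^*_r-X^*_t)-(K^*_r-K^*_t)]}.
\]
Taking expectations gives $v=-e^{-\eta w}Q$, and in particular $v_0=R^A$. Moreover $Q'=\rho F(\cdot,\pi^*)Q-f$ on $[0,T)$.

For a constant position $p$, let $G_r=\exp\big(\eta\int_t^rc(\cdot,p)-\eta w(r,X^p_r)\big)$. By It\^o's formula its drift is $-\eta G_r\big(F^A(r,p)+(1-z)c(r,\pi^*_r)\big)$. Applying the product rule to $GQ$, the right side of \eqref{eq:EC} minus its left side equals
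\[
\E_{t,s}\int_t^uG_r\Big[\eta Q(r)\big(F^A(r,p)-F^A(r,\pi^*_r)\big)-f(r)\big(e^{\eta(w-\ell)(r,S_r,X^p_r)}-1\big)\Big]dr .
\]
So \eqref{eq:thr} implies \eqref{eq:EC}. Conversely, assume \eqref{eq:EC}, divide by $u-t$ and let $u\downarrow t$. The bracket is then nonpositive at every $(t,s,x,p)$ with $t<T$, which is \eqref{eq:thr}.

\textit{Step 3. Conclusion.} Proposition \ref{prop:fb} gives $\underline V(\ell)\le\overline V(\ell)\le V^{FB}$. Suppose that \eqref{eq:thr} holds. By Theorem \ref{thm:impl}(ii), the first best is implemented by fees between $\ell$ and $w$. Both expected utilities converge, so $\overline V(\ell)=V^{FB}$. If $f>0$ almost everywhere, Proposition \ref{prop:guar}(i) gives $\underline V(\ell)=V^{FB}$.

Suppose conversely that $\overline V(\ell)=V^{FB}$. There are snapshot fees $g_n$ and $o(1)$-responses $\pi^n$ with $\liminf J^A(\pi^n,g_n)\ge R^A$ and $J^P(\pi^n,g_n)\to V^{FB}$. By Proposition \ref{prop:fb} they implement $(\pi^*,w)$. Theorem \ref{thm:impl}(iii) gives \eqref{eq:EC}, and hence \eqref{eq:thr}.
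\end{proof}

\begin{remark}[Default is necessary]
Suppose that $\varepsilon>0$ and that, at some $t<T$, the position $\pi^*_t$ is interior to $C$ and differs from $\alpha_t$. Then $\nabla_pF^A(t,\pi^*_t)=-(1-z)\varepsilon(\pi^*_t-\alpha_t)\ne0$, so $\Delta(t)>0$. If $f(t)=0$, and in particular if there is no default, Theorem \ref{thm:fb} gives a strict loss for every floor. For a floor that is not below $w$, apply the theorem to $\ell\wedge w$.
\end{remark}

\section{Numerical illustration}\label{sec:num}

For floors $\ell=w-L$ with a constant fine $L$, condition \eqref{eq:thr} reads $L\ge L^*$, where
\[
L^*=\frac1\eta\log\Big(1+\eta\sup_{t<T}\frac{Q(t)\Delta(t)}{f(t)}\Big),\qquad\text{with }\tfrac00:=0 .
\]
Take one asset, $T=1$, $b=0.1$ and $\sigma=0.3$, as in \cite{GM}. Let $C=[0,1]$ and $\eta=\varsigma=\varepsilon=1$, and let the benchmark follow the glide path $\alpha_t=0.8-0.6t$. Then
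\[
\pi^*_t=\frac{0.1+\alpha_t}{1.045},\qquad\Delta(t)=\frac{(\pi^*_t-\alpha_t)^2}{8.18}.
\]
The function $\Delta$ increases from about $4.59\times10^{-4}$ to about $9.27\times10^{-4}$, while $(1-t)\Delta(t)$ decreases. Since $F(t,\pi^*_t)>0$, the ratio $Q(t)/\p(\tau>t)$ is at most $1$, and it tends to $1$ as $t\to1$. For an exponential default with rate $\lambda$ this gives $L^*=\log(1+\Delta(1)/\lambda)$.

\begin{center}
\begin{tabular}{ll}
\toprule
Law of $\tau$ & Least fine $L^*$\\
\midrule
Uniform on $[0,1]$ & at most $4.6\times10^{-4}$\\
Exponential, $\lambda=1.5$ & about $6.2\times10^{-4}$\\
Exponential, $\lambda=0.01$ & about $0.089$\\
Beta$(2,4)$ or Beta$(4,2)$ & $+\infty$\\
No default & $+\infty$\\
\bottomrule
\end{tabular}
\end{center}

A default probability of about one per cent is enough for a moderate fine to replace continuous monitoring. Under the two Beta laws default is certain, yet no finite fine suffices, because $f(0)=0$ leaves the first instants unaudited. Whether default is bounded is therefore not what decides the question. What matters is that its density be large enough at every date at which the manager is tempted.

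\appendix

\section{The first-best benchmark}\label{app:fb}

The linear sharing rule \eqref{eq:wfb} is classical; see \cite[Section 2.1]{CPT17} and, with default and $\varepsilon=0$, \cite[Appendix A]{GM}. We also need its stability. Under (C), the outcome $(\pi^*,w)$ gives the manager $R^A$ and gives the investor $V^{FB}:=-e^{\varsigma y_0-\rho x_0}Q(0)$.

\begin{proposition}\label{prop:fb}
Assume (C). Let $\pi^n\in\A$, with wealth $X^n$ and cost $K^n$, and let $\xi_n$ be real random variables with $\liminf_n\E\,U(\xi_n-K^n_\vartheta)\ge R^A$. Then
\[
\limsup_n\E\,U^P(X^n_\vartheta-\xi_n)\le V^{FB}.
\]
If these expectations converge to $V^{FB}$, then $\pi^n\to\pi^*$ and $\xi_n\to w(\vartheta,X^*_\vartheta)$ in probability.
\end{proposition}

\begin{proof}
Put $a_n=U(\xi_n-K^n_\vartheta)/R^A$ and $a'_n=U^P(X^n_\vartheta-\xi_n)/V^{FB}$. Both are positive, and $\limsup\E a_n\le1$. Since $\eta z=\varsigma(1-z)=\rho$, their weighted geometric mean is
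\[
\Gamma_n:=a_n^z(a'_n)^{1-z}=e^{-\rho(X^n_\vartheta-x_0-K^n_\vartheta)}/Q(0).
\]
Let $\mathcal E_n$ be the terminal value of the stochastic exponential of $-\rho\int(\pi^n)^\top\sigma\,dW$. Strong concavity gives $F(t,\pi^*_t)-F(t,p)\ge\frac{\rho\kappa}2|p-\pi^*_t|^2$ for $p\in C$. Therefore
\begin{align*}
\E\Gamma_n&=\frac1{Q(0)}\int\E\Big[\mathcal E_n\,e^{-\rho\int_0^tF(r,\pi^n_r)dr}\Big]\mu(dt)\\
&\ge1+\frac1M\int\E\Big[\mathcal E_n\int_0^t|\pi^n_r-\pi^*_r|^2dr\Big]\mu(dt).
\end{align*}
As $za_n+(1-z)a'_n\ge\Gamma_n$, we get $\liminf\E a'_n\ge1$, which is the first claim.

Now suppose that $\E a'_n\to1$. Then $\E\Gamma_n\to1$, and $za_n+(1-z)a'_n-\Gamma_n\to0$ in $L^1$. We have $\mu([t,T])>0$ for $t<T$, and $\E[1/\mathcal E_n]$ is bounded. The displayed inequality thus forces $\pi^n\to\pi^*$ in measure, and hence in $L^2$. So $\Gamma_n$ converges in probability to a positive limit. Finally,
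\[
za_n+(1-z)a'_n-\Gamma_n=\Gamma_n\,\phi\big(\log(a_n/a'_n)\big),\qquad\phi(y)=ze^{(1-z)y}+(1-z)e^{-zy}-1 .
\]
The function $\phi$ is strictly convex with minimum $\phi(0)=0$, so $\log(a_n/a'_n)\to0$ in probability. This logarithm equals $-(\eta+\varsigma)\big(\xi_n-zX^n_\vartheta-(1-z)K^n_\vartheta-y_0\big)$, which proves the second claim.
\end{proof}

\section{Extension to an informed risk-neutral manager}\label{app:rn}

We return to the general market of Section \ref{sec:model}. The processes $b$ and $\sigma$ need not be functions of prices, so they may be known to the manager alone. No fine is needed in this case.

\begin{theorem}\label{thm:rn}
Let $U^A(y)=U^P(y)=y$, $\ell=0$ and $R^A\ge0$. Suppose that $\tau$ has intensity $\lambda(t,S_t)$, in the sense that
\[
\E[Z_\tau\ind_{\tau<T}]=\E\int_0^\vartheta Z_t\,\lambda(t,S_t)\,dt\qquad\text{for all predictable }Z\ge0,
\]
where $\lambda$ is continuous on $[0,T)\times(0,\infty)^m$ and bounded away from zero. Then
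\[
\underline V(0)=\Sigma-R^A,\qquad\text{where }\Sigma=\sup_{\pi\in\A}\E[X^\pi_\vartheta-K^\pi_\vartheta].
\]
\end{theorem}

\begin{proof}
Since $J^A+J^P=\E[X^\pi_\vartheta-K^\pi_\vartheta]$, we have $\underline V(0)\le\Sigma-R^A$. For $\gamma\in(0,1)$ and $k>-\Sigma$, consider the regular audit fee
\[
g(t,s,x,p)=R^A+(1-\gamma)\frac{c(t,p)}{\lambda(t,s)}\ind_{t<T}+\gamma(x+k)^+ .
\]
Its middle term has expectation $(1-\gamma)\E K^\pi_\vartheta$ under every strategy. Hence
\[
J^A(\pi,g)=R^A+\gamma\Big(k+\E[X^\pi_\vartheta-K^\pi_\vartheta]+\E(X^\pi_\vartheta+k)^-\Big),
\]
and $V^A(g)\ge R^A+\gamma(k+\Sigma)>R^A$. By \eqref{eq:mom}, $e_k:=\sup_\pi\E(X^\pi_\vartheta+k)^-$ tends to $0$ as $k\to\infty$. Every $\delta$-response satisfies $\E[X^\pi_\vartheta-K^\pi_\vartheta]\ge\Sigma-e_k-\delta/\gamma$. Therefore
\[
\underline J^P(g)\ge\Sigma-R^A-e_k-\gamma(k+\Sigma+e_k).
\]
Apply Theorem \ref{thm:audit}, then let $\gamma\to0$ and finally $k\to\infty$.
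\end{proof}

\end{document}
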